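\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\bp}{\mathbf p}
\newcommand{\gav}{\mathrm{gap}_{\rm av}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{The Price of Discrete Coding-Modulation Adaptation in Wireless Networks: A Tight $K^{-3/2}$ Law under Average Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless link can tune its power almost continuously, but it selects its coding-modulation scheme from a discrete table. We determine how much throughput this must cost in the worst case over all networks. Channels are static, interference is treated as noise, time sharing is allowed, and each scheme delivers the Shannon rate of its Signal-to-Interference-and-Noise-Ratio (SINR) threshold. A table has at most $K$ thresholds per unit of log-SINR, and its loss is measured as an equivalent log-SINR penalty. Rounding down to evenly spaced thresholds loses $1/K$, and we show that in the worst case power control recovers at most half of this. In contrast, we construct an unevenly spaced table that loses only $O(K^{-3/2})$ under average power constraints, for any number of links and any channel gains. A three-link network shows that every table loses $\Omega(K^{-3/2})$, so the exponent is optimal. Under peak power constraints relaxed by any fixed factor larger than one, the same table loses $O(K^{-3/2}\log K)$. Without any relaxation no table beats $1/K$. The upper bounds come from an algorithm that rounds any local optimum of the continuous-rate MaxWeight problem to the table.
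\end{abstract}

\section{Introduction}
A wireless transmitter has two ways of responding to interference. It can change its power, and it can change its coding-modulation scheme. The first control is nearly continuous. The second is a choice from a table, in which each entry has an SINR threshold and a rate. Any SINR above the threshold in use is wasted, although the other links have paid for it in interference.

One line of work on rate control fixes a threshold for every link and looks for powers that meet all thresholds \cite{FM,Yates}. A second line lets the rate be a continuous function of the SINR, usually $\log(1+\mathrm{SINR})$. For this model the rate region under average power constraints is characterized in \cite{EPT}. Pricing algorithms are given in \cite{HBH,HRCW}, and a Gibbs sampler for the global optimum in \cite{QZC}. Zhou, Wu and Ying \cite{ZWY} stressed that practical radios fit neither model. They combined continuous powers with discrete rates and proposed an annealed Gibbs sampler for the resulting MaxWeight problem. Their model raises a question that comes before the choice of an algorithm. How much of the continuous-rate capacity region does a discrete table give up, and which table gives up the least?

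The obvious bound comes from rounding. With $K$ evenly spaced thresholds per unit of log-SINR, each link wastes at most $1/K$. When one link transmits at a time, power adaptation is known to recover much of the loss from discrete rates \cite{CG,Gjen,KM}. With interference, however, the power that lifts one link to its next threshold pushes other links below theirs. We know of no earlier bound of smaller order than $1/K$ that holds in all networks. The worst-case results closest to ours concern other restrictions, namely efficient scheduling with a given rate function \cite{Kess} and binary powers with continuous rates \cite{CPGJ}.

In this paper, we answer the question up to a constant factor under average power constraints. The model has static channels, treats interference as noise, and gives each scheme the Shannon rate of its threshold. A table has \emph{gap} at most $\Delta$ if, in every network, it supports all rates that continuous adaptation supports with a log-SINR penalty $\Delta$. Our results are the following.
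\begin{itemize}
\item We construct one table, with at most $K$ thresholds per unit of log-SINR, whose gap under average power constraints is $O(K^{-3/2})$ (Theorem~\ref{thm:region}). The constant is absolute. It does not depend on the number of links, the gains, the noise levels or the traffic. Under peak power constraints with a headroom factor $1+h$, where $K^{-1/4}\le h\le1$, the gap is $O(h^{-1}K^{-3/2}\log K)$.

\item Every table of this density has gap at least $K^{-3/2}/300$ (Theorem~\ref{thm:ring}). Tables with evenly spaced thresholds or evenly spaced rates have gap at least $1/(2K)$ (Theorem~\ref{thm:even}). Under average power constraints, the density needed for gap $\Delta$ is therefore $\Theta(\Delta^{-2/3})$, while evenly spaced tables need $\Omega(\Delta^{-1})$.

\item The upper bounds are constructive. A polynomial-time rounding algorithm turns any local optimum of the continuous-rate MaxWeight problem with penalty $\Delta$ into a configuration that uses only the table and has at least the same objective value (Theorem~\ref{thm:mw}).
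\end{itemize}

Several ingredients are classical. Weighting log-SINRs by a stationary measure of the interference matrix goes back to Friedland and Karlin \cite{FK} and is used for power control in \cite{HRCW}. The tangent bound on the Shannon rate is the one used in \cite{PE}, and the local search for a cut is that of Lov\'asz \cite{Lov}. The lower bound is an empty-cap argument of the kind used for lattice points in balls \cite{BL}. The new parts are the table and the proof that no network is worse, in order, than one with three links.

\section{System Model}
We consider $n$ single-hop links. The gain from the transmitter of link $j$ to the receiver of link $i$ is $g_{ji}\ge0$, with $g_{ii}>0$. The noise power at that receiver is $N_i>0$. No geometry or symmetry is assumed. Under a power vector $\bp\ge0$, the SINR of link $i$ is
\begin{equation*}
\gamma_i(\bp)=\frac{g_{ii}p_i}{I_i(\bp)},\qquad I_i(\bp)=N_i+\sum_{j\ne i}g_{ji}p_j .
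\end{equation*}
Several links may share a transmitter, and each transmitter has a positive power budget. Let $\mathcal P$ be the set of $\bp\ge0$ in which the total power of every transmitter is within its budget.

Logarithms are natural, and $f(s)=\log(1+e^s)$. A \emph{table} is a set $\A\subset\mathbb R$. Scheme $a\in\A$ requires SINR $e^a$ and has rate $f(a)$. A coding loss common to all schemes can be absorbed into the gains $g_{ii}$. The table has \emph{density at most $K$} if every interval $[x,x+1)$ contains at most $K$ of its points. Such an interval spans about $4.34$ dB. We compare the two rate functions
\begin{align*}
r_\A(\gamma)&=\max\big(\{0\}\cup\{f(a):a\in\A,\ e^a\le\gamma\}\big),\\
r^\Delta(\gamma)&=\log(1+e^{-\Delta}\gamma).
\end{align*}

A \emph{schedule} is a random power vector with finitely many values. With rate function $r$, it supports every $\lambda\ge0$ such that $\lambda_i\le\mathbb E\,r(\gamma_i(\bp))$ for all $i$. The capacity region $\Lambda_{\rm av}(r)$ is the closure of the set of vectors supported by schedules with $\mathbb E\,\bp\in\mathcal P$. For $h\ge0$, the region $\Lambda_h(r)$ is defined in the same way from schedules with values in $(1+h)\mathcal P$. The model of \cite{ZWY} has the peak constraint with $h=0$.

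\begin{definition}
The gap $\gav(\A)$ is the infimum of all $\Delta\ge0$ such that $\Lambda_{\rm av}(r^\Delta)\subseteq\Lambda_{\rm av}(r_\A)$ in every network. The gap $\gap_h(\A)$ is the infimum of all $\Delta\ge0$ such that $\Lambda_0(r^\Delta)\subseteq\Lambda_h(r_\A)$ in every network.
\end{definition}

Note that $r^\Delta\ge e^{-\Delta}r^0$ and $r^\Delta\ge r^0-\Delta$. A table with gap $\Delta$ thus retains a fraction $e^{-\Delta}$ of the whole continuous-rate region, and it loses at most $\Delta$ nats on each link.

Capacity regions are governed by MaxWeight problems \cite{TE,Neely}. Given queue lengths $q_i\ge0$ and power prices $\epsilon_i\ge0$, the objective is
\begin{equation}\label{eq:obj}
J(r,\bp)=\sum_i q_i\,r(\gamma_i(\bp))-\sum_i\epsilon_ip_i .
\end{equation}
With equal prices, this is the objective of \cite{ZWY}. Throughout, $C$ denotes absolute constants whose values may change from line to line.

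\section{Algorithm}
At a local optimum of the continuous-rate problem, small changes of the powers have no first-order effect on (\ref{eq:obj}). Links can therefore trade log-SINR, and a trade of size $x$ costs only about $x^2$. We use such trades to pass the rounding error of one link to a second link, and the much smaller error of the second to a third. There are three difficulties.
\begin{enumerate}
\item The second and third links need much finer resolution than $1/K$, which the table cannot offer everywhere.
\item A network does not split into triples. Weights can be very unequal, and a link may interact weakly with many others.
\item In an interference-limited network, a small change in the SINR targets can cause a large change in the powers, or make the targets infeasible.
\end{enumerate}
The table resolves the first difficulty. Lemmas~\ref{lem:transfer} and~\ref{lem:power} resolve the other two.

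\subsection{The Vernier Table}
A \emph{comb} with period $D$, half-width $w$ and $b$ steps is the set
\begin{equation*}
\mathrm{Comb}(D,w,b)=\{kD+jw/b:\ k,j\in\mathbb Z,\ |j|\le b\}.
\end{equation*}
Its \emph{anchors} are the multiples of $D$. Fix an integer $m\ge2$. The table $\A_m$ is the union of
\begin{itemize}
\item the \emph{coarse grid} $m^{-4}\mathbb Z$;
\item the \emph{medium combs} $\mathrm{Comb}(m^{-3}\sqrt L,\,Lm^{-4},\,m)$;
\item the \emph{fine combs} $\mathrm{Comb}(m^{-3}\sqrt L,\,Lm^{-5},\,m)$;
\item the \emph{pair comb} $\mathrm{Comb}(m^{-2},\,2m^{-4},\,m^2)$.
\end{itemize}
Here the \emph{size} $L$ ranges over $1,4,16,\dots$ with $L\le m^4$. A comb with $D\le1$ is a union of $2b+1$ translates of $D\mathbb Z$, so its density is at most $6b/D$. Hence the density of $\A_m$ is at most
\begin{equation}\label{eq:density}
m^4+12m^4\sum_L L^{-1/2}+6m^4\le31m^4 .
\end{equation}
Let $\lfloor x\rfloor_\A$ be the largest point of $\A_m$ not exceeding $x$. The \emph{waste} at $x$ is $\rho(x)=x-\lfloor x\rfloor_\A$. It is always at most $m^{-4}$. It is at most $w/b$ when $x$ is within $w$ of an anchor of one of the combs $\mathrm{Comb}(D,w,b)$ above.

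\subsection{Supported Points and the Exchange Graph}
Silent links stay silent, so we discard them and assume $\bp>0$. Put $s_i=\log\gamma_i(\bp)$. The shares of interference and noise at receiver $i$ are
\begin{equation*}
H_{ij}=\frac{g_{ji}p_j}{I_i(\bp)}\ \ (j\ne i),\qquad H_{ii}=0,\qquad \nu_i=\frac{N_i}{I_i(\bp)} .
\end{equation*}
They satisfy $\sum_jH_{ij}+\nu_i=1$.

\begin{definition}
Positive weights $\mu_1,\dots,\mu_n$ \emph{support} $\bp$ if
\begin{equation*}
\kappa_j:=\mu_j-\sum_i\mu_iH_{ij}\ge0\quad\text{for all }j .
\end{equation*}
We write $W=\sum_{i=1}^n\mu_i$.
\end{definition}

Add a vertex $0$, which represents noise and the cost of power. For links $i,j$ define
\begin{equation*}
\phi_{ij}=\mu_iH_{ij},\quad \phi_{i0}=\mu_i\nu_i,\quad \phi_{0j}=\kappa_j,\quad\phi_{00}=0 .
\end{equation*}
Row $i$ and column $i$ of $\phi$ both sum to $\mu_i$. This also holds for $i=0$, with $\mu_0=\sum_j\kappa_j=\sum_i\mu_i\nu_i\le W$. The \emph{exchange graph} on $\{0,\dots,n\}$ has edge weights $c_{ij}=(\phi_{ij}+\phi_{ji})/2$. It has no loops, and $\sum_jc_{ij}=\mu_i$.

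A \emph{transfer} is an antisymmetric array $t=(t_{ij})$ on $\{0,\dots,n\}$. To first order, it lowers the log-SINR of link $i$ by
\begin{equation*}
\tau_i=\frac1{\mu_i}\sum_{j=0}^nc_{ij}t_{ij}.
\end{equation*}
By antisymmetry,
\begin{equation}\label{eq:conserve}
-\sum_{i=1}^n\mu_i\tau_i=\sum_jc_{0j}t_{0j}=:\Phi .
\end{equation}

\subsection{Power and Coding-Modulation Rounding Algorithm}
The input is a power vector $\bp$ with supporting weights $\mu$. In the \emph{average mode} we set $\beta=2$. In the \emph{peak mode} with headroom $h$ we set $\beta=12\log m/\log(1+h)$. Steps (1) and (3) are specified in full in Appendix~\ref{app:transfer}.

\begin{enumerate}
\item[(1)] {\bf Role assignment:} Using only the exchange graph, label the links coarse, medium or fine. Nearly isolated pairs and links of negligible weight are treated separately. Compute a margin $\sigma_i$ for each link.

\item[(2)] {\bf Back-off:} Start link $i$ at the position $u_i=s_i-\beta\sigma_i-m^{-6}$.

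\item[(3)] {\bf Transfers:} Move the medium and fine links to anchors of their combs. Move the coarse links to the grid, passing the remainders to medium links. Move the medium links to the table, passing the remainders to fine links. Let $t$ be the total transfer.

\item[(4)] {\bf Scheme selection:} Set $a_i=\lfloor u_i-\tau_i\rfloor_\A$ and $z_i=a_i-s_i$.

\item[(5)] {\bf Power update:} Solve the linear system
\begin{equation}\label{eq:y}
y_i=e^{z_i}\Big(\sum_jH_{ij}y_j+\nu_i\Big),\qquad 1\le i\le n .
\end{equation}
In the average mode, output $p_i'=y_ip_i$. In the peak mode, output $p_i'=\min\{y_i,1+h\}\,p_i$.
\end{enumerate}

Equation (\ref{eq:y}) says that the powers $y_ip_i$ give every link SINR exactly $e^{a_i}$.

{\bf Example:} Take three symmetric links with negligible noise, $m=10$, and combs of size $1$. Transfers among the links preserve the sum of their positions. Suppose the positions are
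\begin{equation*}
(2.3456789,\ 1.7123456,\ 3.1415926).
\end{equation*}
Links 2 and 3 move to the anchors $1.712$ and $3.142$, which leaves link 1 at $2.3456171$. Link 1 moves to the grid and passes $0.0000171$ to link 2. Link 2 moves to its medium comb and passes $0.0000071$ to link 3. Link 3 rounds down in its fine comb. The result is
\begin{equation*}
(2.3456,\ 1.71201,\ 3.142007).
\end{equation*}
The waste is below $10^{-6}$. No link has moved by more than $10^{-3}$, so the second-order cost is also of order $10^{-6}$. The density of the table is only of order $10^4$.

\subsection{Analysis}
The first lemma shows that the example can be imitated on every weighted graph. It is essential that the margins do not depend on the starting positions, since Step (2) uses the margins to define those positions.

\begin{lemma}\label{lem:transfer}
Let $m$ exceed an absolute constant. For every exchange graph there are margins $\sigma_i\ge0$ with $\sum_{i\ge1}\mu_i\sigma_i\le Cm^{-6}W$ and the following property. For every $u\in\mathbb R^n$ there is a transfer $t$ such that
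\begin{enumerate}
\item[(i)] $|t_{ij}|\le Cm^{-3/2}$ for all $i,j$;
\item[(ii)] $\sum_{j\ge0}c_{ij}(t_{ij}-\tau_i)^2\le\mu_i\sigma_i$ for all $i\ge1$;
\item[(iii)] $t_{0j}\ge0$ for all $j$, and $\sum_jc_{0j}t_{0j}^2\le Cm^{-6}W$;
\item[(iv)] $\sum_{i\ge1}\mu_i\,\rho(u_i-\tau_i)\le Cm^{-6}W$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

The second lemma realizes a transfer by actual powers. It needs no lower bound on the noise shares and no symmetry of the gains.

\begin{lemma}\label{lem:power}
Let $\mu$ support $\bp$, and let $\beta\ge2$ and $\eta>0$. Let $t$ be a transfer with $|t_{ij}|\le1/\beta$ that satisfies (ii). If $z_i\le-\tau_i-\beta\sigma_i-\eta$ for all $i$, then (\ref{eq:y}) has a unique solution. It is positive, and
\begin{align}
\sum_i\kappa_i(y_i-1)&\le\Phi+\beta\sum_jc_{0j}t_{0j}^2,\label{eq:energy}\\
\sum_i\mu_iy_i^\beta&\le6W/\eta .\label{eq:moment}
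\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

To apply the algorithm to the MaxWeight problem, we use the weights
\begin{equation}\label{eq:mu}
\mu_i=q_if'(s_i-\Delta).
\end{equation}

\begin{thm}\label{thm:mw}
There are absolute constants $m_0$ and $C_1$ such that the following hold for all $m\ge m_0$, all networks and all $q\ge0$.
\begin{enumerate}
\item[(a)] Let $\Delta=C_1m^{-6}$ and let all prices be positive. If $\bp$ is a local maximizer of $J(r^\Delta,\cdot)$ over $\bp\ge0$, then the average mode returns $\bp'$ with
\begin{equation}\label{eq:dominate}
J(r_{\A_m},\bp')\ge J(r^\Delta,\bp).
\end{equation}
\item[(b)] Let $1/(5m)\le h\le1$, let $\Delta=C_1h^{-1}m^{-6}\log m$, and let all prices be zero. Let $\bp$ be a local maximizer of $J(r^\Delta,\cdot)$ over $\mathcal P$ in which links with $q_i=0$ are silent. Then the peak mode returns $\bp'\le(1+h)\bp$ satisfying (\ref{eq:dominate}).
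\end{enumerate}
Given $\bp$, the algorithm uses a number of real operations (arithmetic, comparison, floor, $\exp$ and $\log$) polynomial in $n$ and $m$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{thm}\label{thm:region}
For every integer $K\ge2$ there is a table $\A$ of density at most $K$ such that
\begin{equation*}
\gav(\A)\le CK^{-3/2}
\end{equation*}
and, for all $h$ with $K^{-1/4}\le h\le1$,
\begin{equation*}
\gap_h(\A)\le Ch^{-1}K^{-3/2}\log K .
\end{equation*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

{\em Remark 1:} Some averaging or headroom is necessary. A table of density at most $K$ misses open intervals of length arbitrarily close to $1/K$. Consider a single link whose peak log-SNR is just below the right end of such an interval. Its rate is at most the value of $f$ at the left end, so $\gap_0(\A)\ge1/K$.

{\em Remark 2:} Headroom can be exchanged for noise by scaling all powers by $1/(1+h)$. Under the strict peak constraint of \cite{ZWY}, our table therefore supports the region of $r^\Delta$ for the network with noise $(1+h)N_i$, where $\Delta=O(h^{-1}K^{-3/2}\log K)$. The interference is charged only the factor $e^\Delta$.

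{\em Remark 3:} If all peak SNRs are at most $S\ge1$, a finite table suffices under the peak constraint. Thresholds above $\log(2S)$ are never used. Deleting those below $-2\log K$ costs each link at most $K^{-2}$ nats. This leaves $O(K\log(KS))$ schemes.

\section{Lower Bounds}
Both lower bounds use $k\in\{2,3\}$ links with separate transmitters and unit budgets. The noise powers equal $\nu>0$, and the gains are
\begin{equation}\label{eq:test}
g_{ii}=e^{s_i},\qquad g_{ji}=\frac1{k-1}\quad(j\ne i),
\end{equation}
where $s\in[\omega,\omega+1]^k$ and $\omega$ is large. The bounds hold for any headroom.

\subsection{A Two-Link Network}
With two links, power control cannot raise the sum of the log-SINRs above $s_1+s_2$. The pairwise sums of an evenly spaced table are no denser than the table itself, so trading between the links is of little use.

\begin{thm}\label{thm:even}
Let $K\ge1$, and let $\A$ be either $a_0+K^{-1}\mathbb Z$ or $\{a:f(a)\in K^{-1}\mathbb Z\}$. Then $\gav(\A)\ge1/(2K)$, and $\gap_h(\A)\ge1/(2K)$ for every $h\ge0$.
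\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{A Ring of Three Links}
With three links, the boundary of the feasible log-SINR region is curved in two directions. The points within $d$ of the maximum sum form a cap of volume $O(d^2)$. A table offers $O(K^3)$ triples per unit volume, so some position of the cap avoids all of them unless $d=\Omega(K^{-3/2})$.

\begin{thm}\label{thm:ring}
Let $\A$ have density at most $K$, where $K\ge1$. Then $\gav(\A)\ge K^{-3/2}/300$, and the same bound holds for $\gap_h(\A)$ for every $h\ge0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Discussion and Conclusion}
The results concern the order of the worst-case loss. Our constants are large, and we do not claim that $\A_m$ improves on the short tables in present standards. The model also takes thresholds to be sharp and gains to be known. The lower bounds use networks with high SINR and little noise, so on a fixed network the loss may decay faster.

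The rounding algorithm is centralized, and it does not solve the nonconvex continuous-rate problem. It preserves the value of whichever local or global optimum it is given. Two questions remain open. One is whether the rounding can be done with little signaling. The other is whether the factor $\log K$ under peak constraints is needed.

In summary, under average power constraints the least possible worst-case gap of a table of density $K$ is $\Theta(K^{-3/2})$. A single table attains this order in every network, and evenly spaced tables do not. Continuous power control lets several links share one rounding error, provided that the table is designed for it.

\appendices
\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Edges are the unordered pairs of positive weight, and $t$ is zero on all other pairs. Note that $\sum_ec_e\le W$. For vertex sets $X,Y$, write $c(X,Y)=\sum_{a\in X,b\in Y}c_{ab}$. The \emph{position} of link $i$ under the current transfer is $x_i=u_i-\tau_i$.

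A \emph{route} of link $i$ is a probability distribution on walks that start at $i$ and end at other vertices. Let $\alpha_{ij}$ be the probability of ending at $j$, and let $n_i(e)$ be the expected number of traversals of edge $e$. To \emph{send} a real amount $\xi$ along the route, take each walk, with its probability $w$, and each of its steps $a\to b$. Add $\mu_i\xi w/c_{ab}$ to $t_{ab}$ and subtract it from $t_{ba}$. This lowers $x_i$ by $\xi$ and raises every other position $x_j$ by $\mu_i\xi\alpha_{ij}/\mu_j$. In particular, passing through a link does not move it. The transfer on $e$ changes by at most $|\xi|\mu_in_i(e)/c_e$.

\subsection{Three Rounds of Transfers}
\begin{lemma}\label{lem:rounds}
Let $U$ be a set of links, partitioned into $U_1$ (coarse), $U_2$ (medium) and $U_3$ (fine). Call all other vertices, including $0$, outside. Suppose that the following routes are given.
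\begin{enumerate}
\item[(R1)] Each $i\in U_2\cup U_3$ has an anchoring route. Its walks are single edges that end in $U_1$ or outside, and edge $e$ has probability at most $Cc_e/\mu_i$.
\item[(R2)] For $l=1,2$, each $i\in U_l$ has a carry route that ends in $U_{l+1}$ or outside. The loads $\ell_e=c_e^{-1}\sum_{i\in U_1\cup U_2}\mu_in_i(e)$ of the carry routes satisfy
\begin{equation*}
\ell_e\le Cm^2,\qquad\sum_ec_e\ell_e^2\le Cm^2W .
\end{equation*}
\end{enumerate}
Then there are numbers $T_e$, independent of the positions, with
\begin{equation}\label{eq:T}
T_e\le Cm^{-3/2},\qquad\sum_ec_eT_e^2\le Cm^{-6}W,
\end{equation}
and with $T_e\le Cm^{-2}$ when $e$ has no endpoint in $U$. From any positions, sending along these routes can achieve
\begin{equation*}
\sum_{i\in U}\mu_i\rho(x_i)\le21m^{-6}W
\end{equation*}
while changing the transfer on each edge $e$ by at most $T_e$.
\end{lemma}

\begin{proof}
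Here $\alpha$ refers to the carry routes. For $j\in U_2$, put
\begin{equation*}
B_j=\frac{m^{-4}}{\mu_j}\sum_{i\in U_1}\mu_i\alpha_{ij}.
\end{equation*}
Let $L_j$ be the least of $1,4,16,\dots$ with $L_jm^{-4}\ge B_j$, and put $b_j=\min\{m^{-4},L_jm^{-5}\}$. For $k\in U_3$, put
\begin{equation*}
B_k=\frac1{\mu_k}\sum_{j\in U_2}\mu_jb_j\alpha_{jk}.
\end{equation*}
Let $L_k$ be the least of $1,4,16,\dots$ with $L_km^{-5}\ge B_k$.

We have $L_j\le1+4m^4B_j$ and $L_k\le1+4m^5B_k$. Since each route has total probability one,
\begin{equation}\label{eq:L}
\sum_{j\in U_2}\mu_jL_j\le5W,\qquad\sum_{k\in U_3}\mu_kL_k\le21W .
\end{equation}
A walk that ends at $i$ uses an edge at $i$. So, for $i\in U_2\cup U_3$,
\begin{equation*}
B_i\le\frac{m^{-4}}{\mu_i}\sum_{e\ni i}c_e\ell_e\le Cm^{-2}.
\end{equation*}
Thus $L_i\le Cm^3\le m^4$, and the table contains the combs of size $L_i$.

In the first round, each $i\in U_2\cup U_3$ moves to a multiple of $m^{-3}\sqrt{L_i}$ by sending at most that amount along its anchoring route. This moves no other link of $U_2\cup U_3$.

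In the second round, each $i\in U_1$ moves to the coarse grid by sending at most $m^{-4}$ along its carry route. Afterwards each $j\in U_2$ is within $B_j$ of its anchor. It is therefore inside its medium comb, and $\rho(x_j)\le b_j$.

In the third round, each $j\in U_2$ sends $\rho(x_j)$ along its carry route. Now all links of $U_1\cup U_2$ have zero waste. Each $k\in U_3$ is within $B_k$ of its anchor, so $\rho(x_k)\le L_km^{-6}$. The bound on the waste follows from (\ref{eq:L}).

The last two rounds change the transfer on $e$ by at most $m^{-4}\ell_e$. In the first round, an edge is used by at most one link $i$, which is one of its endpoints, and the change is at most $Cm^{-3}\sqrt{L_i}$. Let $T_e$ be the sum of these bounds. Then $T_e\le Cm^{-3/2}$, and $T_e\le Cm^{-2}$ if $e$ has no endpoint in $U$. Finally,
\begin{equation*}
\sum_ec_eT_e^2\le2m^{-8}\sum_ec_e\ell_e^2+Cm^{-6}\sum_{i\in U_2\cup U_3}\mu_iL_i ,
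\end{equation*}
which is at most $Cm^{-6}W$.
\end{proof}

\subsection{Construction of the Roles}
{\em Step 1: Light links.} Merge every link with $\mu_i<W/(nm^2)$ into vertex $0$. At the end, an edge from a remaining link $j$ to a merged vertex receives the value $t_{j0}$, and edges among merged vertices receive zero. This preserves $\tau_j$ and $\sum_ec_et_e^2$. Wherever the merged links end up, their total weighted waste is at most $m^{-4}\cdot m^{-2}W$. We work in the merged graph until the margins are defined.

{\em Step 2: A first cut.} Partition the links into sets $R$ and $Q$ so that every link has at least one third of its weight on edges to the other set or to $0$. To find the partition, repeatedly move a link that violates this condition. Moving link $i$ lowers the total weight of edges inside $R$ and inside $Q$ by at least $\mu_i/3$. The search therefore stops after $O(nm^2)$ moves.

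Let $Q_0=Q\cup\{0\}$. For every vertex $a$ we define a distribution $\pi_a$ on $Q_0$. For $a\in Q_0$, it is the point mass at $a$. For $a\in R$,
\begin{equation}\label{eq:pi}
\pi_a(j)=\frac{c_{aj}}{c(a,Q_0)}\le\frac{3c_{aj}}{\mu_a}.
\end{equation}
A \emph{bridge} is a quadruple $(j,a,b,k)$ with $j,k\in Q_0$, $j\ne k$, and positive weight $\pi_a(j)c_{ab}\pi_b(k)$. It represents the walk $j\to a\to b\to k$, with steps from a vertex to itself omitted.

The bridges that use an edge $e$ as their middle step have total weight at most $2c_e$. By (\ref{eq:pi}), those that use it as the step $j\to a$ have total weight at most $3c_e$, and the same holds for the step $b\to k$. Hence, counting multiplicity,
\begin{equation}\label{eq:cong}
\text{the weight of the bridges through $e$ is at most }8c_e .
\end{equation}
Let $\hat c_{jk}$ be the total weight of the bridges from $j$ to $k$. It is symmetric in $j$ and $k$. For $j\in Q$, put
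\begin{equation}\label{eq:d}
d_j=\sum_{k\ne j}\hat c_{jk}=\sum_{a,b}c_{ab}\,\pi_a(j)\big(1-\pi_b(j)\big).
\end{equation}

{\em Step 3: Stars.} Call $j\in Q$ a \emph{center} if $d_j<m^{-2}\mu_j$. Its set of \emph{leaves} is $Y_j=\{a\in R:\pi_a(j)>1/2\}$, and its \emph{star} is $S_j=\{j\}\cup Y_j$. The stars are disjoint. If $a\in S_j$ and $b\notin S_j$, then $\pi_a(j)(1-\pi_b(j))\ge1/4$. So (\ref{eq:d}) and (\ref{eq:pi}) give
\begin{equation}\label{eq:star}
c(S_j,S_j^c)\le4m^{-2}\mu_j,\qquad\mu_a\le6c_{aj}\quad(a\in Y_j).
\end{equation}
In particular, $c(j,Y_j)\ge(1-4m^{-2})\mu_j$.

{\em Step 4: Links in no star.} Let $U$ be the set of links in no star, and put $U_1=U\cap R$. Partition $U\cap Q$ into $U_2$ and $U_3$ so that the following holds for every $j\in U\cap Q$. The bridges from $j$ that end in the other part, or outside $U$, have total weight at least $d_j/3$. The local search of Step 2, applied to $\hat c$, finds such a partition. It takes $O(nm^4)$ moves, because $d_j\ge m^{-2}\mu_j$ and the total weight of all bridges is at most $2W$. Let $\psi_j$ be the route that picks one of these bridges in proportion to its weight.

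The anchoring route of $j\in U_2\cup U_3$ picks an edge to $R\cup\{0\}$ in proportion to its weight. By Step 2, it satisfies (R1). The carry route of $j\in U_2$ is $\psi_j$. The carry route of $a\in U_1$ first steps to a vertex $j$ drawn from $\pi_a$. It continues along $\psi_j$ if $j\in U_3$, and stops otherwise. These routes end where (R2) requires.

It remains to bound the loads. By (\ref{eq:pi}), the first steps from $U_1$ contribute at most $3$ to $\ell_e$. The total weight that uses $\psi_j$ is $\mu_j$ for $j\in U_2$. For $j\in U_3$ it is $\sum_{a\in U_1}\mu_a\pi_a(j)\le3\mu_j$. For a bridge $B$ that starts at $j\in U\cap Q$, let $w_B$ be its weight, and put $\chi_B=\mu_j/d_j\le m^2$. Under $\psi_j$, this bridge has probability at most $3w_B/d_j$. Summing over such bridges with multiplicity,
\begin{equation*}
\ell_e\le3+\frac9{c_e}\sum_{B\ni e}\chi_Bw_B .
\end{equation*}
By (\ref{eq:cong}), $\ell_e\le3+72m^2$. By the Cauchy--Schwarz inequality and (\ref{eq:cong}),
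\begin{equation*}
\frac1{c_e}\Big(\sum_{B\ni e}\chi_Bw_B\Big)^2\le8\sum_{B\ni e}\chi_B^2w_B .
\end{equation*}
A bridge has at most three steps, so
\begin{equation*}
\sum_ec_e\ell_e^2\le CW+C\sum_{j\in U\cap Q}\frac{\mu_j^2}{d_j}\le Cm^2W .
\end{equation*}
Thus Lemma~\ref{lem:rounds} applies to $U$.

{\em Step 5: Branched stars.} For a center $j$, let $j'$ be a leaf that maximizes $c_{jj'}$. Call the star \emph{branched} if $c(j,Y_j\setminus\{j'\})\ge m^{-2}\mu_j$.

The leaves of a branched star can be split into sets $Y'$ and $Y''$ such that $c(j,Y')$ and $c(j,Y'')$ are both at least $m^{-2}\mu_j$. If $c_{jj'}\ge m^{-2}\mu_j$, take $Y'=\{j'\}$. Otherwise add leaves to $Y'$ until $c(j,Y')$ first reaches $m^{-2}\mu_j$. This leaves $c(j,Y'')\ge(1-6m^{-2})\mu_j$.

Make $j$ coarse, $Y'$ medium and $Y''$ fine. Each leaf anchors along its edge to $j$, which satisfies (R1) by (\ref{eq:star}). The carry route of $j$ picks an edge to $Y'$ in proportion to its weight. The carry route of a leaf in $Y'$ steps to $j$ and then picks an edge to $Y''$ in proportion to its weight.

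By (\ref{eq:star}), the leaves have total weight at most $6\mu_j$. So the load is at most $6+\mu_j/c(j,Y')$ on the edges to $Y'$, and at most $6\mu_j/c(j,Y'')$ on the edges to $Y''$. Both are at most $Cm^2$, and the star contributes at most $Cm^2\mu_j$ to $\sum_ec_e\ell_e^2$. Thus Lemma~\ref{lem:rounds} applies to the union of the branched stars. All these routes stay inside their stars, so they move no other link.

{\em Step 6: Pairs.} Suppose that the star of $j$ is not branched. By (\ref{eq:star}), the leaves other than $j'$ have total weight at most $6m^{-2}\mu_j$. Their weighted waste is therefore at most $6m^{-6}\mu_j$, whatever their positions. Also,
\begin{equation*}
\mu_j-c_{jj'}\le5m^{-2}\mu_j,\qquad\mu_{j'}-c_{jj'}\le10m^{-2}\mu_j .
\end{equation*}
Since $\mu_{j'}\ge c_{jj'}\ge\mu_j/2$, we obtain
\begin{equation}\label{eq:pair}
c_{jj'}/\mu_i\ge1-20m^{-2}\ge1/2,\qquad i\in\{j,j'\}.
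\end{equation}
We call $\{j,j'\}$ a \emph{pair}. Change $t_{jj'}$ by at most $2m^{-2}$ to bring $x_{j'}$ to a multiple of $m^{-2}$. Then change it by at most $2m^{-4}$ to bring $x_j$ to the coarse grid. Now $x_{j'}$ is within $2m^{-4}$ of an anchor of the pair comb. So $\rho(x_j)=0$ and $\rho(x_{j'})\le2m^{-6}$. No other link moves.

\subsection{Completion of the Proof}
Let $T_e$ be the sum of the bounds that Lemma~\ref{lem:rounds} gives in Steps 4 and 5. It depends only on the graph and satisfies (\ref{eq:T}).

Start from the transfer with $t_{0j}=T_{0j}$ on the edges at $0$ and zero elsewhere. Then carry out the transfers of Steps 4, 5 and 6, in this order. A later step does not move a link treated in an earlier one. Adding the bounds on the waste gives (iv).

At the end, $0\le t_{0j}\le2T_{0j}$, and $|t_e|\le2T_e$ on every edge that is not a pair. A pair edge has no endpoint in the sets treated in Steps 4 and 5. So $T_e\le Cm^{-2}$ on it, and $|t_e|\le Cm^{-2}$ after Step 6. Now undo the merging of Step 1, extending $T$ in the same way as $t$. This gives (i) and (iii).

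For (ii), recall that a weighted sum of squared deviations is smallest about the weighted mean, which here is $\tau_i$. If link $i$ is in no pair, we measure deviations from $0$ and set
\begin{equation*}
\mu_i\sigma_i=4\sum_kc_{ik}T_{ik}^2 .
\end{equation*}
If $i$ is paired with $i'$, we measure deviations from $t_{ii'}$. By (\ref{eq:pair}),
\begin{equation*}
\sum_kc_{ik}(t_{ik}-t_{ii'})^2\le8\sum_kc_{ik}T_{ik}^2+40m^{-2}\mu_i\,(Cm^{-2})^2,
\end{equation*}
and we let $\mu_i\sigma_i$ be the right-hand side. These margins do not depend on $u$, and (\ref{eq:T}) gives $\sum_i\mu_i\sigma_i\le Cm^{-6}W$. \qed

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}
Put $\theta=1/\beta\le1/2$. Let $b_i=\tau_i$ for $i\ge1$, let $b_0=0$, and put $d_{ij}=t_{ij}-b_i$. Then $|b_i|\le\theta$ and $|d_{ij}|\le2\theta$.

Suppose first that (\ref{eq:y}) has a positive solution. Set $y_0=1$ and
\begin{equation*}
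w_i=(\theta-\tfrac12)b_i,\qquad v_i=(y_ie^{-w_i})^\beta ,
\end{equation*}
so that $v_0=1$. By the antisymmetry of $t$,
\begin{equation*}
(1-\theta)b_i+\theta b_j+\tfrac12(d_{ij}+d_{ji})=w_j-w_i .
\end{equation*}
The weighted arithmetic-geometric mean inequality therefore gives
\begin{align*}
v_i\frac{y_j}{y_i}&=e^{w_j-w_i}v_i^{1-\theta}v_j^\theta\\
&\le(1-\theta)v_ie^{b_i+d_{ij}/(2-2\theta)}+\theta v_je^{b_j+d_{ji}/(2\theta)} .
\end{align*}
Multiply by $\phi_{ij}$ and sum over all $i,j\ge0$. On the left, use $\sum_j\phi_{ij}y_j=\mu_ie^{-z_i}y_i$ for $i\ge1$, which is (\ref{eq:y}). On the right, the numbers $d_{ij}/(2-2\theta)$ and $d_{ji}/(2\theta)$ lie in $[-1,1]$, where $e^x\le1+x+x^2$. Row $i$ and column $i$ of $\phi$ both sum to $\mu_i$. Collecting the terms with $v_i$, we obtain
\begin{multline}\label{eq:sum}
\sum_{i\ge1}\mu_ie^{-z_i}v_i+\sum_j\kappa_jy_j\\
\le\sum_{i\ge0}v_ie^{b_i}\Big(\mu_i+\sum_jc_{ij}d_{ij}+\beta\sum_jc_{ij}d_{ij}^2\Big).
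\end{multline}

For $i\ge1$ we have $\sum_jc_{ij}d_{ij}=0$. By (ii), the $i$th term on the right is then at most $\mu_iv_ie^{\tau_i}(1+\beta\sigma_i)$. By assumption, $e^{-z_i}\ge e^{\tau_i}(1+\beta\sigma_i+\eta)$. Since $\mu_0=\sum_j\kappa_j$, inequality (\ref{eq:sum}) yields
\begin{equation}\label{eq:key}
\eta\sum_{i\ge1}\mu_ie^{\tau_i}v_i+\sum_j\kappa_j(y_j-1)\le\Phi+\beta\sum_jc_{0j}t_{0j}^2 .
\end{equation}
This proves (\ref{eq:energy}). The right-hand side of (\ref{eq:key}) is at most $2\theta\mu_0\le W$, and the second sum on the left is at least $-W$. Also $e^{\tau_i}v_i\ge y_i^\beta/e$, because $|\tau_i|$ and $\beta|w_i|$ are at most $1/2$. This proves (\ref{eq:moment}).

It remains to show that $M=\mathrm{diag}(e^z)H$ has spectral radius $\varrho<1$. The Neumann series then gives a unique solution of (\ref{eq:y}), which is positive because $\nu>0$.

Suppose that $\varrho\ge1$, and let $\tilde\nu_i=e^{z_i}\nu_i$. For $0<x<1/\varrho$, the vector $y(x)=x(I-xM)^{-1}\tilde\nu$ is positive. It solves (\ref{eq:y}) with $z_i$ replaced by $z_i+\log x\le z_i$. By the first part of the proof, it satisfies (\ref{eq:moment}), so it is bounded uniformly in $x$. On the other hand, let $\ell\ge0$ be a left Perron vector of $M$. Then
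\begin{equation*}
\ell\cdot y(x)=\frac{x\,\ell\cdot\tilde\nu}{1-x\varrho}\to\infty\quad\text{as }x\uparrow1/\varrho ,
\end{equation*}
a contradiction. \qed

\section{Proofs of Theorems~\ref{thm:mw} and~\ref{thm:region}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:mw}]
In case (a), a link with $q_i=0$ is silent, since its price is positive. In case (b) this is assumed. We discard the silent links, and we may assume that some link remains. The weights (\ref{eq:mu}) are then positive, and
\begin{equation*}
\frac{\partial}{\partial\log p_j}\sum_iq_if(s_i-\Delta)=\mu_j-\sum_i\mu_iH_{ij}=\kappa_j .
\end{equation*}
In case (a), local optimality gives $\kappa_j=\epsilon_jp_j$. In case (b) it gives $\kappa_j\ge0$, because lowering a power does not leave $\mathcal P$. So $\mu$ supports $\bp$.

In the peak mode, $2\le\beta\le24h^{-1}\log m\le120\,m\log m$. Hence, for $m\ge m_0$, Lemma~\ref{lem:transfer}(i) gives $|t_{ij}|\le1/\beta$ in both modes. By construction,
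\begin{equation*}
z_i=-\tau_i-\beta\sigma_i-m^{-6}-\rho(u_i-\tau_i).
\end{equation*}
So Lemma~\ref{lem:power} applies with $\eta=m^{-6}$. By (\ref{eq:conserve}) and Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:z}
\sum_i\mu_iz_i\ge\Phi-C\beta m^{-6}W .
\end{equation}
Since $f$ is convex, any reals $a_i'$ satisfy
\begin{multline}\label{eq:tangent}
\sum_iq_if(a_i')-\sum_iq_if(s_i-\Delta)\\
\ge\sum_i\mu_i(a_i'-s_i)+\Delta W .
\end{multline}

(a) Under $\bp'$, link $i$ has SINR $e^{a_i}$. By (\ref{eq:energy}) and Lemma~\ref{lem:transfer}(iii), the cost of power rises by
\begin{equation*}
\sum_i\kappa_i(y_i-1)\le\Phi+Cm^{-6}W .
\end{equation*}
Combine this with (\ref{eq:z}) and with (\ref{eq:tangent}) for $a'=a$. The terms $\Phi$ cancel, and
\begin{equation*}
J(r_{\A_m},\bp')-J(r^\Delta,\bp)\ge(\Delta-Cm^{-6})W .
\end{equation*}
This is nonnegative when $C_1$ is large enough.

(b) Call link $i$ \emph{clipped} if $y_i>1+h$. Since $(1+h)^\beta=m^{12}$, the clipped links have total weight at most $6m^{-6}W$ by (\ref{eq:moment}).

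Clipping only reduces interference, so an unclipped link can use $a_i'=a_i$. The power of a clipped link is $(1+h)p_i$, and no power has grown by a larger factor. Its SINR is therefore at least $e^{s_i}$, and it can use $a_i'=\lfloor s_i\rfloor_\A$. Since $z_i\le-\tau_i\le1/2$, we have $a_i'\ge a_i-1$.

By Lemma~\ref{lem:transfer}(iii), $\Phi\ge0$. So (\ref{eq:z}) gives
\begin{equation*}
\sum_i\mu_i(a_i'-s_i)\ge-C\beta m^{-6}W .
\end{equation*}
Now (\ref{eq:dominate}) follows from (\ref{eq:tangent}) when $C_1$ is large enough.

For the running time, the two local searches in Appendix~\ref{app:transfer} make $O(nm^4)$ moves in total. There are at most $(n+1)^4$ bridges. The routes, sizes, margins and transfers are given by explicit sums over edges and bridges, and Step (5) is one linear system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Let $m=\lfloor(K/31)^{1/4}\rfloor$. If $m<m_0$, then $K$ is bounded. In that case the table $K^{-1}\mathbb Z$ suffices, because its rate function is at least $r^{1/K}$. Otherwise take $\A=\A_m$. Its density is at most $K$ by (\ref{eq:density}). Also $K^{1/4}\le5m$, so $m^{-6}\le CK^{-3/2}$, and $h\ge K^{-1/4}$ implies $h\ge1/(5m)$.

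Consider first the peak constraint, with $\Delta$ as in Theorem~\ref{thm:mw}(b). For every $q\ge0$, the continuous-rate objective attains its maximum on $\mathcal P$. We may silence the links with $q_i=0$ at the maximizer. By Theorem~\ref{thm:mw}(b), the support function of $\Lambda_h(r_\A)$ at $q$ is at least that of $\Lambda_0(r^\Delta)$. Both regions are closed, convex and downward closed in the nonnegative orthant. Hence $\Lambda_0(r^\Delta)\subseteq\Lambda_h(r_\A)$.

Now consider the average constraint, with $\Delta$ as in Theorem~\ref{thm:mw}(a). Let a schedule with mean power $\bar\bp\in\mathcal P$ support $\lambda$ under $r^\Delta$. Let $\mathcal D\subset\mathbb R^{2n}$ be the closure of the set of pairs $(\lambda',\bar\bp')$ such that some schedule has $\lambda_i'\le\mathbb E\,r_\A(\gamma_i(\bp))$ for all $i$ and $\bar\bp'\ge\mathbb E\,\bp$. This set is convex. If $(\lambda,\bar\bp)\notin\mathcal D$, then separation gives $q,\epsilon\ge0$ with
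\begin{equation*}
q\cdot\lambda-\epsilon\cdot\bar\bp>\sup_{\bp\ge0}J(r_\A,\bp).
\end{equation*}
The inequality survives a small increase of all prices, so we may take them positive. Then $J(r^\Delta,\cdot)$ tends to $-\infty$ at infinity and attains its maximum. This maximum is at least the left-hand side, which contradicts Theorem~\ref{thm:mw}(a).

So there are schedules whose rates under $r_\A$ are at least $\lambda-o(1)$ and whose mean powers are at most $\bar\bp+o(1)$. The budgets are positive, so silencing the network for a vanishing fraction of the time restores $\mathbb E\,\bp\in\mathcal P$. Hence $\lambda\in\Lambda_{\rm av}(r_\A)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:even} and~\ref{thm:ring}}\label{app:lower}
Consider the network (\ref{eq:test}) with $\omega\ge0$. Write $\Sigma=\sum_is_i$ and $|\bp|=\sum_ip_i$. For $\bp>0$, put
\begin{equation*}
\zeta_i(\bp)=\log\frac{(k-1)p_i}{\sum_{j\ne i}p_j},
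\end{equation*}
so that $\log\gamma_i(\bp)\le s_i+\zeta_i(\bp)$. We say that $s$ has \emph{deficit} $d\in[0,1]$ if $\sum_ia_i\le\Sigma-d$ whenever $a\in\A^k$, $\bp>0$ and $a_i\le s_i+\zeta_i(\bp)$ for all $i$. This notion does not involve $\nu$.

We first show that deficit $d$ implies, for all $\bp\ge0$,
\begin{equation}\label{eq:upper}
\sum_ir_\A(\gamma_i(\bp))\le\Sigma-d+X(\bp),
\end{equation}
where $X(\bp)=12e^{-\omega/2}(1+|\bp|/\nu)$. Write $r_\A(\gamma_i)=\log(1+x_i)$. Each $x_i$ is either zero or of the form $e^{a_i}\le\gamma_i$ with $a_i\in\A$. Expand $\prod_i(1+x_i)$. The term $\prod_ix_i$ is at most $e^{\Sigma-d}$. There are at most seven other terms, each at most $e^{(k-1)(\omega+1)}(1+|\bp|/\nu)^2$. Since $\Sigma-d\ge k\omega-1$ and $7e^3<144$, the whole product is at most $e^{\Sigma-d}(1+X^2)$. Now (\ref{eq:upper}) follows from $\log(1+X^2)\le X$.

Suppose that $\Delta$ satisfies the inclusion in the definition of $\gav$ or of $\gap_h$. In the first case set $h=0$. Unit powers give a sum rate of at least $\Sigma-k(\Delta+\nu)$ under $r^\Delta$. Every admissible schedule has $\mathbb E|\bp|\le k(1+h)$. Averaging (\ref{eq:upper}) gives
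\begin{equation}\label{eq:limit}
d\le k(\Delta+\nu)+12e^{-\omega/2}\big(1+k(1+h)/\nu\big).
\end{equation}
If deficit $d$ occurs for arbitrarily large $\omega$, we let $\omega\to\infty$ and then $\nu\to0$. This yields $\Delta\ge d/k$.

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Take $k=2$, so that $\zeta_1+\zeta_2=0$. Fix $0<\xi<1/K$.

For $\A=a_0+K^{-1}\mathbb Z$, choose $s$ with $\Sigma+\xi\in2a_0+K^{-1}\mathbb Z$. This is possible for every $\omega$, and $s$ has deficit $1/K-\xi$.

For the table with evenly spaced rates, choose $s$ with $\Sigma+\xi\in K^{-1}\mathbb Z$. Every $s$ has deficit $0$, so the sum rate is at most $\Sigma+X$. It is also a multiple of $1/K$. If $X<\xi$, it is therefore at most $\Sigma-(1/K-\xi)$. If $X\ge\xi$, then $X/\xi\ge1/K$. In both cases, (\ref{eq:upper}) holds with $d=1/K-\xi$ and with $(1+1/\xi)X$ in place of $X$. This factor does not affect the limit in (\ref{eq:limit}).

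For both tables, letting $\xi\to0$ gives $\Delta\ge1/(2K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Take $k=3$ and $d=K^{-3/2}/100$. Suppose that $s$ does not have deficit $d$. Then there are $a\in\A^3$ and $\bp>0$ such that $z=a-s$ satisfies $z\le\zeta(\bp)$ and $\sum_iz_i>-d$. We have the identity
\begin{equation*}
\sum_i\zeta_i=-\sum_{i<j}\log\cosh\Big(\frac12\log\frac{p_i}{p_j}\Big).
\end{equation*}
So $\sum_i\zeta_i\le0$, and each $\log\cosh$ term is less than $d$. Since $\log\cosh x\ge\min\{x^2,1\}/4$, we get $|\log(p_i/p_j)|\le4\sqrt d$. Hence $|\zeta_i|\le4\sqrt d$. Also $0\le\zeta_i-z_i<d$. Therefore $z$ lies in
\begin{equation*}
Z=\Big\{z:\ \max_i|z_i|\le5\sqrt d,\ \ -d<\sum_iz_i\le0\Big\},
\end{equation*}
a set of volume at most $100d^2$.

In particular, $a\in[\omega-1,\omega+2]^3$, which leaves at most $(4K)^3$ choices of $a$. The vectors $s$ without deficit $d$ are covered by the corresponding sets $a-Z$. Their total volume is at most $6400K^3d^2=0.64$. So, for every $\omega$, some $s$ in the unit cube $[\omega,\omega+1]^3$ has deficit $d$. It follows that $\Delta\ge d/3$.
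\end{proof}

\end{document}
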